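# The Power of the Gittins Index in Preemptive Single Machine Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider preemptive on-line scheduling of a single machine when release dates are arbitrary and processing times are independent random variables with finite support. The objective is the expected total weighted completion time, and the benchmark is the best non-anticipative policy that knows all arrivals and distributions in advance. To our knowledge, no on-line policy was known to have a ratio below 2. We prove that the Gittins index policy, which is deterministic, has ratio at most $13/10$, whatever the distributions are. Known instances show that its ratio is at least about $1.2259$. For jobs that evolve along arbitrary finite trees of random stages, we prove the ratio $1.466$ for the same policy and $4/3$ for a randomized policy based on α–points. All bounds hold against a stochastic version of the relaxation of Dyer and Wolsey.

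KEY WORDS: stochastic scheduling; on-line algorithm; Gittins index; release dates; α–points; LP relaxation

## 1 Introduction

Jobs $j=1,\dots,n$ arrive over time at a single machine. Job $j$ has a release date $r_j\geqslant 0$, a weight $w_j>0$, and a random processing time $P_j>0$. The $P_j$ are independent and have finite support; their distributions are otherwise arbitrary. At time $r_j$ the scheduler learns $w_j$ and the distribution of $P_j$. The value of $P_j$ becomes known only when the job is completed. Preemption is free, and the goal is to minimize $\mathrm E[\sum_j w_jC_j]$, where $C_j$ is the completion time of job $j$.

We use the standard benchmark of stochastic on-line scheduling [5]. Let OPT be the least expected cost of a policy that knows all release dates, weights and distributions from the outset, but also learns the processing times only by running the jobs. An on-line policy is *ρ–competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every instance. The instance is fixed before any random draws are made.

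Our main result is that the Gittins index policy is $13/10$–competitive. This policy is optimal when all jobs are present at time zero [9, 12], and it minimizes the mean holding cost under Poisson arrivals (see [8]). Our theorem bounds its loss in weighted completion time under every arrival pattern. We also study *multi-stage jobs*, which follow a finite tree of random stages and may reveal information or incur costs along the way. For these jobs the Gittins policy is $1.466$–competitive, and a randomized policy is $4/3$–competitive.

For known processing times, Schulz and Skutella [6] showed that preemptive list scheduling by the ratios $w_j/p_j$ has competitive ratio exactly 2, and that random α–points reduce it to $4/3$. Sitters [10] gave a deterministic $1.57$–competitive algorithm. In this setting the Gittins policy is the weighted shortest remaining processing time rule. A preprint of Jamalabadi and Schwiegelshohn [3] determines the ratio of that rule as approximately $1.2259$, by transformations of deterministic instances. We do not use their upper bound, but their instances show that our constant is within $0.075$ of the truth.

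For random processing times, the best on-line guarantee we know of is the factor 2 of Megow and Vredeveld [5], first presented in 2006. It holds on identical parallel machines and is tight for their policy. The same factor was known for the Gittins policy itself on one machine [4].

Our proof has three ingredients. The first is an identity that writes cost as an integral of workloads, one for each level $\lambda$ of the index. It comes from the queueing analyses of Scully, Grosof and Harchol-Balter [7, 8], as does the distinction between fresh and recycled work. It leads to a lower bound that extends the relaxation of Dyer and Wolsey [1], in the form used by Goemans [2] and in [6], and that is close to Weber's prevailing charge argument [11]. The second ingredient is a description of each busy period at each level by three numbers. The third, and the main new idea, is a potential function that evolves with the level $\lambda$ rather than with time.

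Section 2 defines the policy and states the main theorem. Section 3 contains the analysis and the results for multi-stage jobs. Section 4 lists open problems.

## 2 Preemptive Index Scheduling

It costs nothing to define the index in the more general model. A *multi-stage job* is a finite rooted tree of *stages*, each of known positive length. Processing starts with the root and may be interrupted at any moment. When a stage is completed, at time $C$ say, one of finitely many outcomes is drawn with known positive probabilities. The outcome specifies a weight $\omega\geqslant0$, for which we pay $\omega C$. It also either names a child as the next stage or ends the job; in the latter case $\omega>0$. Different jobs are independent, and the tree of a job is revealed at its release date.

The jobs of Section 1 are called *ordinary*. Their stages are the intervals into which the support of $P_j$ divides $[0,\max P_j)$, and the only positive weight is $w_j$, charged when the job ends.

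The *age* of a job is the amount of processing it has received. Its *state* $x$ consists of its current stage and its progress in that stage. Let $w(x)$ be the expected weight still to be charged. A *stopping rule* $\tau$ for state $x$ either stops at once or processes the job until the end of an adaptively chosen stage. There are finitely many such rules. Let $R_\tau$ be the expected weight charged under $\tau$, and let $T_\tau$ be the expected processing time. The *Gittins index* of $x$ and the value of $x$ at *level* $\lambda\geqslant 0$ are

$$g(x)=\max_{\tau:\,T_\tau>0}\frac{R_\tau}{T_\tau},\qquad \Gamma(x,\lambda)=\max_\tau\,(R_\tau-\lambda T_\tau).$$

Within a stage, the index is positive, continuous and strictly increasing in the age. Hence "continue as long as the index is at least $\lambda$" is a stopping rule. Denote its expected weight by $R(x,\lambda)$ and its expected processing time by $\sigma(x,\lambda)$. The latter is nonincreasing in $\lambda$. For a job that has ended, $w$, $\Gamma$, $R$ and $\sigma$ are zero.

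The following identity is known [7, 8]; we include the short proof.

**Lemma 2.1.** *For every state $x$ and every $\mu\geqslant0$,*

$$\Gamma(x,\mu)=R(x,\mu)-\mu\,\sigma(x,\mu)=\int_\mu^\infty\sigma(x,\lambda)\,d\lambda .$$

*In particular, $w(x)=\int_0^\infty\sigma(x,\lambda)\,d\lambda$.*

*Proof.* A rule with $T_\tau>0$ and $R_\tau-\mu T_\tau\geqslant0$ exists if and only if $g(x)\geqslant\mu$. By backward induction over the tree, it is therefore optimal to continue exactly while the index is at least $\mu$. This is the first equation. The function $\Gamma(x,\cdot)$ is a maximum of finitely many affine functions, so its derivative is $-\sigma(x,\cdot)$ at all but finitely many points. Finally, $\Gamma(x,\lambda)=0$ for $\lambda\geqslant g(x)$, and $\Gamma(x,0)=w(x)$. □

**Algorithm 1 (Gittins policy)**

At every moment, process a released unfinished job whose current state has the largest index.

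Ties are broken by any fixed rule that depends only on the past. The index of the running job increases within a stage, so the choice changes only at release dates and stage completions. We call these times *epochs*. The policy is clearly on-line.

**Theorem 2.2.** *For ordinary jobs, that is, for independent processing times with finite support, Algorithm 1 is $13/10$–competitive.*

## 3 Analysis of the Algorithm

We first decompose the cost by levels and obtain a lower bound. We then compare Algorithm 1 with this bound at a fixed level. The comparison may be unfavorable at some levels, and in a third step we use a potential function to offset these levels against the others.

### 3.1 A Relaxation

This subsection applies to multi-stage jobs. Fix a level $\lambda>0$ and a realization of all jobs. The *λ–blocks* of a job are the maximal intervals of ages at which its index is at least $\lambda$. A block that starts at age 0 is *fresh*, and all other blocks are *recycled*. Let $X_j=X_j(\lambda)$ be the length of the fresh block of job $j$, or 0 if there is none. We write $\beta$ for the length of a recycled block.

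Given a policy, let $q_j(t)$ be the remaining length of the block that contains the age of job $j$ at time $t$, or 0 if there is no such block. Put

$$W_\lambda(t)=\sum_{j:\,r_j\leqslant t}q_j(t),\qquad Z_\lambda=\sum_j\int_0^\infty q_j(t)\,dt=\sum_jr_jX_j+\int_0^\infty W_\lambda(t)\,dt .$$

For comparison, consider a unit-speed server that receives $X_j$ units of work at time $r_j$, for every $j$, and works whenever it can. We call it the *fresh server* and denote its workload by $V_\lambda(t)$. Workloads are taken to be right-continuous. Define

$$L_\lambda=\sum_jr_jX_j+\int_0^\infty V_\lambda(t)\,dt+\sum_{\text{recycled blocks}}\frac{\beta^2}{2},\qquad \mathrm{LB}=\int_0^\infty \mathrm E[L_\lambda]\,d\lambda .$$

The first two terms of $L_\lambda$ add up to the integral of $t$ over the busy times of the fresh server.

**Lemma 3.1.** *Every policy that completes all jobs has expected cost $\int_0^\infty\mathrm E[Z_\lambda]\,d\lambda$ and satisfies $W_\lambda\geqslant V_\lambda$ and $Z_\lambda\geqslant L_\lambda$. Hence $\mathrm{LB}\leqslant\mathrm{OPT}$.*

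*Proof.* Let $x_j(t)$ be the state of job $j$ at time $t$; before $r_j$ this is its initial state. The expected cost is $\mathrm E\big[\sum_j\int_0^\infty w(x_j(t))\,dt\big]$. Given the history up to time $t$, the expectation of $q_j(t)$ is $\sigma(x_j(t),\lambda)$. So the first claim follows from Lemma 2.1.

No schedule has less released fresh work left at time $t$ than the fresh server. Moreover, $q_j$ decreases at rate at most 1, so each recycled block contributes at least $\beta^2/2$ to $Z_\lambda$. □

Suppose for a moment that the processing times are known numbers $p_j$. Then job $j$ is a single fresh block if $\lambda\leqslant w_j/p_j$, and otherwise it has one recycled block of length $w_j/\lambda$. Integration gives $\mathrm{LB}=\sum_jw_j(M_j+p_j/2)$, where $M_j$ is the mean time at which $j$ is processed in the preemptive list schedule by nonincreasing $w_j/p_j$. For integral data, this is the optimum value of the Dyer–Wolsey relaxation; see [2] and [6, Section 3.1].

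### 3.2 Busy Periods

From now on, $W_\lambda$ and $Z_\lambda$ refer to Algorithm 1, and $B_\lambda=W_\lambda-V_\lambda\geqslant0$. Let $G(t)$ be the index of the job processed at time $t$, with $G(t)=0$ if the machine is idle or $t<0$. A *λ–period* is a maximal interval $[s,f)$ on which $G\geqslant\lambda$, or equivalently $W_\lambda>0$. The next lemma still holds for multi-stage jobs.

**Lemma 3.2.** *During a λ–period $[s,f)$, the machine processes the fresh blocks of the jobs released in $[s,f)$, at most one recycled block, and nothing else. The recycled block, if any, is entered at time $s$. Moreover,*

$$Z_\lambda-L_\lambda=\sum_jX_j\,B_\lambda(r_j)\qquad\text{and}\qquad L_\lambda\geqslant\sum_jX_j\big(r_j+V_\lambda(r_j-)\big). \tag{1}$$

*Proof.* No released job is inside a block just before $s$, or at $f$. Just before a job enters a recycled block, it is being processed with an index below $\lambda$, so $W_\lambda=0$. This proves the first two statements.

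Between jumps, $W_\lambda$ decreases at unit rate whenever it is positive. By following $W_\lambda^2/2$, we see that $\int W_\lambda\,dt$ is the sum of $\Delta\cdot W+\Delta^2/2$ over all jumps, where $\Delta$ is the size of the jump and $W$ is the workload it finds. Among simultaneous jumps we put the recycled block first, so that it finds $W=0$. The same formula holds for $V_\lambda$, whose jumps are the $X_j$. Both parts of (1) follow. □

For the rest of this subsection and in the next one, all jobs are ordinary. The state of an unfinished job $k$ is then just its age. Its index is a fixed function $g_k$ of the age, which tends to infinity at the end of every stage.

Let $[a,a')$ be a maximal interval on which $g_k\geqslant\lambda$, with $a>0$. Then $a$ lies in the interior of a stage, $g_k(a)=\lambda$, and $a'$ is the end of a stage. If $P_k>a$, this interval yields a recycled block of length $\beta=\min\{P_k,a'\}-a$. We call

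$$b=\mathrm E[\beta\mid P_k>a]=\sigma(a,\lambda)$$

the *mean* of the block.

**Lemma 3.3.** *We have $\lambda b=w_k\Pr[P_k\leqslant a'\mid P_k>a]$, and $\sigma(z,\lambda)\leqslant b$ for all $z\in[a,a')$.*

*Proof.* Since $g_k(a)=\lambda$, we have $\Gamma(a,\lambda)=0$, which is the equation. Since $\Gamma(z,\lambda)\geqslant0$,

$$\lambda\sigma(z,\lambda)\leqslant w_k\Pr[P_k\leqslant a'\mid P_k>z]\leqslant w_k\Pr[P_k\leqslant a'\mid P_k>a]=\lambda b.\qquad\square$$

We describe a λ–period by the triple $(s,b,m)$. Here $s$ is its starting time, $b$ is the mean of its recycled block, and $m$ is the total length of its fresh blocks. If it has no recycled block, then $b=\beta=0$.

We shall twice *condition on the start of a block*. This means that we fix $k$ and $[a,a')$ as above, and condition on the event $P_k>a$ and on the values of all $P_i$ with $i\ne k$. The time $s$ at which job $k$ reaches age $a$ is then determined. So is the evolution of the fresh server from $s$ on, because this server is empty just before $s$ and $r_k<s$. The length $\beta$ is still random and has mean $b$. By Lemma 3.2, the period is the busy period of a server that starts at $s$ with work $\beta$ and receives the fresh blocks released from $s$ on. In particular, $m=m(\beta)$ is a nondecreasing function of $\beta$.

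**Lemma 3.4.** *Let $\gamma>0$ and*

$$h(s,b,m)=\frac{bm}{\gamma}-\frac{b^2}{2}-sm-\frac{m^2}{2}.$$

*Then $\mathrm E[Z_\lambda-(1+\gamma)L_\lambda]\leqslant\gamma\,\mathrm E\big[\sum h(s,b,m)\big]$, where the sum is over the λ–periods.*

*Proof.* The fresh server cannot start the $m$ units of work belonging to a period before time $s$. Hence $L_\lambda\geqslant\sum(\beta^2/2+sm+m^2/2)$. By Jensen's inequality, we may replace $\beta$ by $b$ in expectation. It remains to show that $\mathrm E[Z_\lambda-L_\lambda]\leqslant\mathrm E[\sum bm]$.

Consider a period $[s,f)$. For $r_j\geqslant s$, let $I_j$ be the idle time of the fresh server in $[s,r_j]$. During the period, $B_\lambda$ falls from $\beta$ to 0, and it decreases at unit rate exactly when the fresh server is idle. Thus $B_\lambda(r_j)=\beta-I_j$ if $r_j<f$, and $I_j\geqslant\beta$ otherwise. The period therefore contributes $\sum_{j:\,r_j\geqslant s}X_j(\beta-I_j)^+$ to the first sum in (1), and

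$$m\geqslant\sum_{j:\,r_j\geqslant s}X_j\,\mathbf 1[\beta>I_j].$$

A period without a recycled block contributes nothing. Otherwise, condition on the start of the block. This fixes the $X_j$ and $I_j$ in these sums. Lemma 3.3 gives $\mathrm E[(\beta-I_j)^+]\leqslant b\Pr[\beta>I_j]$, so the expected contribution is at most $b\,\mathrm E[m]$. □

We now let the level vary. Call $\lambda>0$ *critical* if, in some realization, it equals $G(t)$ or $G(t-)$ at an epoch $t$. There are finitely many critical levels. They include the index of every job at the start of each of its stages.

**Lemma 3.5.** *Fix a realization. As $\lambda$ ranges over an interval without critical levels, the number of periods is constant. For each period, the quantities $m$, $s+b$ and $\lambda b$ are constant.*

*Proof.* Between consecutive epochs, $G$ is either zero or continuous and strictly increasing. Hence the periods neither split nor vanish, their right ends are fixed epochs, and their left ends do not pass an epoch. The $X_j$ are constant as well, and so is $m$.

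Suppose that $s$ is an epoch. Then $G(s-)<\lambda$. No stage ends at $s$, since otherwise $G(s-)=\infty$. So no job enters a recycled block at $s$. In this case $s$ is constant and $b=0$.

Otherwise, the running job $k$ enters a recycled block at time $s$, at some age $a$. As $\lambda$ varies, $s$ and $a$ move by the same amount, $a$ stays within one stage, and $a'$ is fixed. Therefore $s+b$ and $\Pr[P_k\leqslant a'\mid P_k>a]$ are constant. By Lemma 3.3, so is $\lambda b$. □

### 3.3 An Appropriate Potential Function

At a critical level, a period may split, and part of a fresh block may become a recycled block. The following lemma lists what a potential must satisfy in order to absorb these events.

**Lemma 3.6.** *Let $\gamma>0$, and let $v:[0,\infty)^3\to[0,\infty)$ have the following properties.*

(i) *$v(s,b,m)$ is nonincreasing in $s$, nondecreasing in $b$, and convex in $m$, with $v(s,b,0)=0$.*

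(ii) *$v(s,b,m)\leqslant v(s,0,b+m)$.*

(iii) *If $s$ and $b$ vary with $\lambda$ on an interval of positive levels, and $m$, $s+b$ and $\lambda b$ are constant, then $\lambda\,v(s,b,m)+\int^\lambda h$ is nonincreasing there. Here $\int^\lambda h$ is an antiderivative of $h(s,b,m)$ with respect to $\lambda$.*

*Then, for ordinary jobs, Algorithm 1 has expected cost at most $(1+\gamma)\,\mathrm{LB}$.*

*Proof.* Let $Y(\lambda)$ and $D(\lambda)$ be the expected sums of $v(s,b,m)$ and of $h(s,b,m)$ over the λ–periods. We first show that $Y(\lambda')\leqslant Y(\lambda)$ for $\lambda<\lambda'$.

Call a $\lambda'$–period *new* if it has a recycled block that lies inside the fresh λ–block of the same job. This depends only on the job $k$ and the interval $[a,a')$. Condition on the start of such a block. Let $u(\ell)=v(s,0,\ell)$, and let $u'$ be its right derivative. By (ii) and convexity,

$$v(s,b,m)\leqslant u(b+m)\leqslant u(\beta+m)-u'\big(b+m(\beta)\big)\,(\beta-b).$$

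The factor $u'(b+m(\beta))$ is nondecreasing in $\beta$, and $\mathrm E[\beta]=b$. So the subtracted term has nonnegative expectation. We may thus bound $Y(\lambda')$ from above by replacing the triple of every new period with $(s,0,\beta+m)$.

Now fix a realization. Every $\lambda'$–period is contained in a λ–period. Let $(s_i,b_i,m_i)$ be the triples, after the replacement, of the $\lambda'$–periods inside a λ–period with triple $(s,b,m)$. They have three properties.

- Clearly $s_i\geqslant s$.
- We have $\sum_im_i\leqslant m$, since the $m_i$ measure disjoint parts of fresh λ–blocks processed in the λ–period.
- We have $b_i\leqslant b$. Indeed, if $b_i>0$, the corresponding block starts at some age $z$ in a recycled λ–block. This must be the recycled block of the λ–period. Thus $b_i=\sigma(z,\lambda')\leqslant\sigma(z,\lambda)\leqslant b$ by Lemma 3.3.

By (i), $v$ is superadditive and nondecreasing in $m$. Hence $\sum_iv(s_i,b_i,m_i)\leqslant\sum_iv(s,b,m_i)\leqslant v(s,b,m)$, and $Y$ is nonincreasing.

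Consider the function $\lambda Y(\lambda)+\int_0^\lambda D$. It is nonincreasing between critical levels, by Lemma 3.5 and (iii). It has no upward jump at a critical level, because $Y$ is nonincreasing. Below the smallest critical level, $Y$ and $D$ are constant, so the function tends to 0 as $\lambda\to0$. Since $Y\geqslant0$, we get $\int_0^\mu D\leqslant0$ for all $\mu$. Lemma 3.4 now gives

$$\int_0^\mu\mathrm E[Z_\lambda]\,d\lambda\leqslant(1+\gamma)\int_0^\mu\mathrm E[L_\lambda]\,d\lambda .$$

Let $\mu\to\infty$ and apply Lemma 3.1. □

*Proof of Theorem 2.2.* We construct $v$ for $\gamma=3/10$. Let

$$\Psi(A,C)=\max_{\xi\geqslant1}\big(A\ln\xi-C(\xi-1)\big).$$

This equals $A\ln(A/C)-A+C$ if $A>C>0$, and it is 0 if $0\leqslant A\leqslant C$. We use the parameters

$$(\eta_1,\zeta_1,A_1)=(\tfrac14,\;0,\;3.47),\qquad(\eta_2,\zeta_2,A_2)=(1,\;1.02,\;\tfrac{13}{3}),$$

and define

$$\varphi_i(s,b,y)=\eta_iy-\zeta_is+\Psi\big(A_ib,\,(1+\zeta_i)(s+b)\big),$$

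$$\varphi=\max\{\varphi_1,\varphi_2\},\qquad v(s,b,m)=\int_0^m\varphi(s,b,y)\,dy .$$

*Property (i).* We have $\varphi\geqslant\varphi_1\geqslant0$. Each $\varphi_i$ is nonincreasing in $s$ and increasing in $y$. Its $\Psi$–term is convex in $b$, nonnegative, and zero at $b=0$, so it is nondecreasing in $b$. This gives (i).

*Property (iii).* Write $c=s+b$ and $H_i=A_ib-c-\eta_iy$. Since $\int_0^\infty(\frac{\sqrt3}{2}b-\frac34y)^+dy=b^2/2$ and $\frac{13}{3}-\frac{\sqrt3}{2}<3.47$,

$$h(s,b,m)\leqslant\int_0^m\Big(\tfrac{10}{3}b-s-y-\big(\tfrac{\sqrt3}{2}b-\tfrac34y\big)^+\Big)dy\leqslant\int_0^m\min\{H_1,H_2\}\,dy. \tag{2}$$

Let $c$ and $k_0=\lambda b$ be constant, and fix $y$. Substituting $\mu=\lambda\xi$ in the definition of $\Psi$ gives

$$\lambda\varphi_i=\lambda(\eta_iy-\zeta_ic)+\zeta_ik_0+\max_{\mu\geqslant\lambda}\int_\lambda^\mu\Big(\frac{A_ik_0}{\nu}-(1+\zeta_i)c\Big)d\nu .$$

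Up to an additive constant, $\lambda\varphi_i+\int^\lambda H_i$ therefore equals

$$\max_{\mu\geqslant\lambda}\big(A_ik_0\ln\mu-(1+\zeta_i)c\mu\big),$$

which is nonincreasing in $\lambda$. Consequently $\lambda\varphi_i+\int^\lambda\min\{H_1,H_2\}$ is nonincreasing for $i=1,2$, and so is the maximum of these two functions. Integration over $y\in[0,m]$ and (2) give (iii).

*Property (ii).* The case $b=0$ is trivial. Since $v$ is homogeneous of degree 2, we may assume $b=1$. With $z=1.36\,s$,

$$\varphi(s,0,y)=\tfrac14y+\tfrac34(y-z)^+,\qquad v(s,0,\ell)=\tfrac18\ell^2+\tfrac38\big((\ell-z)^+\big)^2 .$$

The difference $\varphi_1-\varphi_2$ decreases in $y$. So there is $m_0\in[0,m]$ such that $\varphi(s,1,\cdot)$ equals $\varphi_1$ on $[0,m_0)$ and $\varphi_2$ on $(m_0,m]$. We have $\Psi(13/3,\,2.02)=0.994\ldots<1$, and thus $\varphi_2(s,1,y)\leqslant\varphi(s,0,y+1)$. The integral over $(m_0,m]$ is therefore at most $v(s,0,m+1)-v(s,0,m_0+1)$.

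It remains to bound the integral over $[0,m_0)$ by $v(s,0,m_0+1)$. With

$$d=d(s)=\Psi(3.47,\,1+s)-\tfrac14,$$

this bound reads

$$d\,m_0\leqslant\tfrac18+\tfrac38\big((m_0+1-z)^+\big)^2 .$$

It is clear if $d\leqslant0$, so let $d>0$. For every real $e$ we have $\frac38(e^+)^2\geqslant de-\frac23d^2$. Taking $e=m_0+1-z$, it suffices to show that $z\leqslant1-\frac23d+\frac1{8d}$. Moreover, $\frac1{8d}\geqslant\frac t2-\frac{t^2d}{2}$ for every $t$. So it suffices to find some $t$ with

$$1.36\,s+\Big(\frac23+\frac{t^2}{2}\Big)d(s)\leqslant1+\frac t2 . \tag{3}$$

The function $d$ is convex and nonincreasing, and direct evaluation gives

$$d(0)<1.598,\quad d(0.45)<0.758,\quad d(0.75)<0.406,\quad d(1)<0.193,\quad d(1.4)<-0.040 .$$

Thus only $s\in[0,1.4]$ matters. For fixed $t$, the left-hand side of (3) is convex in $s$, so we need only check the endpoints of the following intervals.

| interval for $s$ | $t$ | upper bounds on the left-hand side at the endpoints | $1+t/2$ |
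|---|---|---|---|
| $[0,\ 0.45]$ | $1/3$ | $1.155,\ 1.160$ | $7/6$ |
| $[0.45,\ 0.75]$ | $1$ | $1.497,\ 1.494$ | $3/2$ |
| $[0.75,\ 1]$ | $3/2$ | $1.748,\ 1.706$ | $7/4$ |
| $[1,\ 1.4]$ | $2$ | $1.875,\ 1.798$ | $2$ |

This proves (ii). The theorem follows from Lemmas 3.6 and 3.1. □

### 3.4 Further Results

We have bounded the cost of Algorithm 1 against LB. With the remark at the end of Section 3.1, this lowers the bound of $4/3$ given in [6] for the quality of the deterministic relaxation.

**Corollary 3.7.** *The Dyer–Wolsey relaxation is a $13/10$–relaxation of $1|\,r_j,pmtn\,|\sum w_jC_j$.*

We now return to multi-stage jobs. They include chains of tasks with a common release date, and jobs whose size estimates are revised during processing. Lemma 3.3 can fail for them, so we use a different argument that treats each arrival separately.

**Theorem 3.8.** *For independent multi-stage jobs, Algorithm 1 has expected cost at most $1.466\cdot\mathrm{LB}$.*

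*Proof.* Let $\gamma=0.466$, so that $\gamma+\gamma\ln(1+1/\gamma)\geqslant1$. Fix a job $j$, put $t=r_j$, and count only the jobs released strictly before $t$. Let $\bar W(\lambda)$, $\bar V(\lambda)$ and $\bar X(\lambda)$ be the resulting expectations of $W_\lambda(t)$, $V_\lambda(t)$ and $\sum_iX_i(\lambda)$. Then $\bar W$ is nonincreasing, and $\bar B=\bar W-\bar V=\mathrm E[B_\lambda(t)]$. If $U(\lambda)\in[0,t]$ is the expected busy time of the fresh server in $[0,t]$, then $\bar V=\bar X-U$.

Fix $\mu>0$, and let $F(x)=\int_0^\mu\sigma(x,\lambda)\,d\lambda=w(x)-\Gamma(x,\mu)$. If the current stage has remaining length $\ell$ and is followed by the random state $x'$, then

$$F(x)=\min\{\,w(x),\ \mu\ell+\mathrm E[F(x')]\,\}.$$

The second term attains the minimum exactly when $g(x)\geqslant\mu$, and $\mathrm E[F(x')]\leqslant w(x)$. Consider $F$ plus $\mu$ times the processing that the job has received in μ–blocks. This quantity is constant within a stage and has mean change zero at its end, so it is a martingale in the age. Given the other jobs, the age at time $t$ is a bounded stopping time. Moreover, Algorithm 1 works on a μ–block whenever $V_\mu>0$. Summing over the jobs yields $\int_0^\mu\bar W\leqslant\int_0^\mu\bar X-\mu U(\mu)$, that is,

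$$\int_0^\mu\bar B\leqslant\int_0^\mu U-\mu U(\mu).$$

Divide by $\mu^2$. The right-hand side becomes the derivative of $-\frac1\mu\int_0^\mu U$. Integration over $\mu\in(0,\infty)$ therefore gives

$$\int_0^\infty\frac{\bar B(\lambda)}{\lambda}\,d\lambda\leqslant t .$$

Together with $0\leqslant\bar B\leqslant\bar W$, this implies for every $\mu$ that

$$\int_0^\mu\big(\bar B-\gamma(t+\bar V)\big)\,d\lambda\leqslant\int_0^\mu\bar W(\lambda)\Big[\Big(1+\gamma-\frac{\gamma\mu}{\lambda}\Big)^+-\gamma\Big]d\lambda .$$

The bracket is nondecreasing in $\lambda$, and its integral is $\mu(1-\gamma\ln(1+1/\gamma)-\gamma)\leqslant0$. Since $\bar W$ is nonnegative and nonincreasing, the right-hand side is at most 0.

The function $\mathrm E[X_j(\lambda)]$ is a nonnegative combination of indicators of intervals $(0,\mu]$. Hence

$$\int_0^\infty\mathrm E[X_j]\,\bar B\,d\lambda\leqslant\gamma\int_0^\infty\mathrm E[X_j]\,(r_j+\bar V)\,d\lambda .$$

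Job $j$ is independent of the jobs released earlier. Summing over $j$ and applying (1) completes the proof. □

With randomization we can do better, by extending the preemptive α–conversion of Schulz and Skutella [6]. Following Weber [11], let the *prevailing index* $\kappa$ of a job be the smallest index it has had so far. A *quantum* is a maximal interval of ages on which $\kappa$ is constant. Let $\mathcal P$ be the schedule that always processes an available job of largest prevailing index, with ties broken by a fixed order of arrival. It is the analogue of the list schedule in [6] and is closely related to the policy of [5].

**Algorithm 2**

1) Draw $\theta$ uniformly from $(1,4]$. Call a job *urgent* while its index is at least $\theta\kappa$. An *urgent run* is a maximal interval of ages at which the job is urgent.
2) Simulate $\mathcal P$ and copy it, including its idle time, with one change. When a job enters an urgent run in $\mathcal P$, pause the simulation and process the whole run. Skip this work when the simulation reaches it.

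The simulated clock never exceeds the real one, and all simulated work has really been done. So Algorithm 2 is an on-line policy. A job of known length becomes urgent at its α–point with $\alpha=1-1/\theta$, and $\alpha$ has the distribution mentioned in [6, Section 3.4].

**Theorem 3.9.** *For independent multi-stage jobs, Algorithm 2 has expected cost at most $\frac43\,\mathrm{LB}$.*

*Proof.* Consider a weight $\omega>0$ charged at age $e$ of job $j$. Suppose that its stage belongs to a quantum that begins at age $a_0$ and is first processed by $\mathcal P$ at time $S$. Let $Q=\mathrm E[\sum\omega\,(S+e-a_0)]$, where the sum is over all positive weights. We write $\int_{\rm wait}$ for the sum, over all jobs, of the integral over the times at which the job waits in $\mathcal P$ in a partly processed quantum.

The expected cost of $\mathcal P$ is $Q+\mathrm E\int_{\rm wait}R(x,\kappa)\,dt$. At every level, $\mathcal P$ acts on the fresh blocks as the fresh server does. Its cost at level $\lambda$ thus exceeds $L_\lambda$ exactly by the integral of the $q_j$ over the times at which jobs wait in recycled blocks. The current block of a job is recycled if and only if $\lambda>\kappa$. By Lemma 2.1, the total excess is $\mathrm E\int_{\rm wait}\Gamma(x,\kappa)\,dt$, and so

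$$\mathrm{LB}=Q+\mathrm E\int_{\rm wait}\kappa\,\sigma(x,\kappa)\,dt. \tag{4}$$

Since $\omega>0$, the index of $j$ tends to infinity as its age approaches $e$. These ages therefore lie in an urgent run, which starts at some age $a\in(a_0,e)$. Let $t_a$ be the time at which $j$ reaches age $a$ in $\mathcal P$. Let $u_k(t)$ be the remaining length of the current urgent run of job $k$ at time $t$ in $\mathcal P$, or 0 if there is none. Algorithm 2 charges $\omega$ at time

$$(S+e-a_0)\;+\;\big(\text{waiting time of }j\text{ in }\mathcal P\text{ during }[S,t_a]\big)\;+\;\sum_{k\ne j}u_k(t_a). \tag{5}$$

The first term contributes $Q$ to the expected cost.

In the second term, a moment of waiting counts for the remaining weights of the current quantum, except for those in the current urgent run. The contribution is therefore $\mathrm E\int_{\rm wait}\big(R(x,\kappa)-R(x,\theta\kappa)\big)dt$. We claim that

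$$\mathrm E_\theta\big[R(x,\kappa)-R(x,\theta\kappa)\big]\leqslant\tfrac43\,\kappa\,\sigma(x,\kappa). \tag{6}$$

By Lemma 2.1, both sides are linear in the function $\sigma(x,\cdot)$. On $[\kappa,\infty)$, this function is a nonnegative combination of indicators $\mathbf 1[\lambda\leqslant\xi\kappa]$ with $\xi\geqslant1$. For such an indicator, the left-hand side is $\xi\kappa\Pr[\theta>\xi]=\kappa\,\xi(4-\xi)^+/3\leqslant\frac43\kappa$. This proves (6).

For the third term, suppose that $\mathcal P$ processes a job $k\neq j$ between $S$ and $t_a$. Job $k$ has priority over $j$ whenever it runs in this interval, but $j$ runs just before $t_a$. So, when it last ran, job $k$ ended or reached the start of a new quantum, and $u_k(t_a)=0$. All other jobs keep their states. Hence $u_k(t_a)\leqslant u_k(S)$ for every $k\ne j$.

Condition on the realization of job $j$, and put $y_k=\Gamma(x_k,\kappa_k)/\kappa_k$. Given also the history of $\mathcal P$ up to time $S$, Lemma 2.1 shows that the expectation of $u_k(S)$ is

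$$\frac13\int_1^4\sigma(x_k,\theta\kappa_k)\,d\theta\leqslant\frac{y_k}{3}.$$

The quantity $y_k$ starts at 0 and grows at unit rate within a stage. Just before the end of a stage, $\Gamma(x_k,\kappa_k)$ tends to the expected weight charged plus $\mathrm E[\Gamma(x',\kappa_k)]$, where $x'$ is the next state. The new value of $y_k$ is $\Gamma(x',\kappa_k)/\kappa_k$; if the prevailing index drops, both are zero. Thus $y_k$ minus the age of $k$ is a supermartingale. Given the other jobs, the age of $k$ at time $S$ is a bounded stopping time, and these ages sum to at most $S$. It follows that $\mathrm E[\sum_{k\ne j}u_k(S)]\leqslant\mathrm E[S]/3$.

The third term of (5) therefore contributes at most $\mathrm E[\sum\omega S]/3\leqslant Q/3$. Adding the three contributions and using (4) and (6) gives the result. □

## 4 Concluding Remarks

For independent processing times with finite support, the competitive ratio of the Gittins policy lies between about $1.2259$ and $1.3$. The lower bound uses only deterministic jobs. Can random processing times make the policy any worse? We do not know the answer even for multi-stage jobs.

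Two further questions concern the reach of the method. Lemma 3.2 depends on there being one machine, since otherwise several recycled blocks can be in progress in the same period. Is there a similar potential for identical parallel machines? Finally, the Gittins policy ignores the current time, although a given delay matters less, relative to the optimum, for jobs that arrive late. It would be interesting to know how much a policy for stochastic jobs can gain by using the clock.
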